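# A short proof of the characterization of the induced set in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder showed that the induced set of an optimistic multiobjective bilevel problem, with upper level constraints independent of the lower level variable, is the set of minimal solutions of a single multiobjective problem. We derive this theorem in full generality from one identity between sets. As a supplement, we give a self-contained convergence proof for her discretization of the induced set, for two lower level objectives and one upper level variable. The supplement concerns terminating runs of the method. It assumes continuity, compactness, injectivity, equality of weakly minimal and minimal points, and linear independence of the active gradients along the lower level solution sets.

**Keywords** Multicriteria optimization · Bilevel optimization · Induced set · Stability

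**Mathematics Subject Classification** 90C29 · 90C31

## 1 Introduction

The feasible set of an optimistic bilevel problem, called the induced set, is given implicitly by the solutions of a parametric lower level problem. Several authors have replaced this description by a multiobjective one. Fülöp [6] did so for linear problems. Fliege and Vicente [5] constructed an order relation whose nondominated points are the optimal solutions of a bilevel problem. Ruuska, Miettinen and Wiecek [10] unified such results by means of general binary relations. A survey is given in [4].

The main theorem of Eichfelder [3, Theorem 4.1] allows vector-valued objectives on both levels. It states that the induced set is the set of minimal solutions obtained by appending the upper level variable to the lower level objective and a zero factor to the ordering cone. The proof in [3] carries a negated existence statement and the feasibility conditions through six equivalences. We replace this chain by the computation of one intersection. The underlying idea, that the zero factor makes points with different upper level variables incomparable, is Eichfelder's. The theorem is elementary, and our gain lies in the economy of the argument. We know of no shorter proof.

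The second result we treat is the convergence theorem [3, Theorem 5.1], for two lower level objectives and one upper level variable. Its original proof quotes three theorems from [11] and takes the convergence of the lower level discretization as immediate. We show instead that, under the compactness, injectivity and regularity assumptions of Sect. 5, the induced set is homeomorphic to a plane region between two graphs, which the method samples with vanishing mesh size. This proof is longer than the outline in [3], but it quotes no stability or sensitivity theorem. It requires us to specify at which parameters the regularity assumption holds, which [3] leaves open.

Sections 2 and 3 fix the notation. The main theorem is proved in Sect. 4 and the convergence theorem in Sect. 5. Section 6 illustrates the role of the regularity assumption.

## 2 Basic notions in multiobjective optimization

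Let $K\subset\mathbb R^m$ be a closed pointed convex cone, $S$ a set and $h\colon S\to\mathbb R^m$ a map. We write $u\le_K v$ for $v-u\in K$.

**Definition 2.1** A point $z\in S$ is *$K$-minimal* if
$$(h(z)-K)\cap h(S)=\{h(z)\}.$$
For $\operatorname{int}K\neq\emptyset$, it is *weakly $K$-minimal* if $(h(z)-\operatorname{int}K)\cap h(S)=\emptyset$.

As in [3], the set of $K$-minimal points $z\in S$ is denoted by $\mathcal M(h(S),K)$.

## 3 Basic notions in bilevel optimization

Let $G\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $\tilde G\subset\mathbb R^{n_2}$, and put $G(y):=\{x\mid (x,y)\in G\}$. The lower and upper level objectives $f$ and $F$ map $\mathbb R^{n_1}\times\mathbb R^{n_2}$ to $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. These spaces are ordered by closed pointed convex cones $K^1$ and $K^2$.

For fixed $y$, the lower level problem is to minimize $f(\cdot,y)$ over $G(y)$. Its solution set is
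$$\Psi(y):=\mathcal M(f(G(y),y),K^1).$$
The optimistic bilevel problem asks for the $K^2$-minimal points of $F$ over the *induced set*
$$\Omega:=\{(x,y)\mid y\in\tilde G,\ x\in\Psi(y)\}.$$

## 4 Characterization of the induced set

Define
$$S:=\{(x,y)\in G\mid y\in\tilde G\},\qquad \hat f(x,y):=(f(x,y),y),\qquad \hat K:=K^1\times\{0_{n_2}\}.$$

**Theorem 4.1** (Eichfelder) *We have $\Omega=\mathcal M(\hat f(S),\hat K)$.*

*Proof* Both sets lie in $S$, so let $(x,y)\in S$ and $w:=f(x,y)$. The set $(w,y)-\hat K$ equals $(w-K^1)\times\{y\}$, and the part of $\hat f(S)$ with last component $y$ is $f(G(y),y)\times\{y\}$. Hence
$$\big((w,y)-\hat K\big)\cap\hat f(S)=\big((w-K^1)\cap f(G(y),y)\big)\times\{y\}.\tag{4.1}$$
By Definition 2.1, the left side equals $\{(w,y)\}$ exactly when $(x,y)$ is $\hat K$-minimal, and the right side does so exactly when $x\in\Psi(y)$. □

No property of $f$, $G$, $\tilde G$ or $K^1$ has been used. In particular, if $\operatorname{int}K^1\ne\emptyset$, replacing $K^1$ by $\operatorname{int}K^1\cup\{0\}$ gives the corresponding theorem for weakly minimal lower level solutions.

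## 5 Convergence of the numerical method

We now adopt the setting of [3, Sect. 5]. Thus $K^1=\mathbb R^2_+$, $\tilde G=[c,d]\subset\mathbb R$, $\operatorname{int}K^2\neq\emptyset$ and
$$G=\{(x,y)\mid g_j(x,y)\ge0,\ j=1,\dots,p\}.$$
The functions $f$ and $g_j$ are continuously differentiable, and norms are Euclidean. Our first two assumptions are as follows.

**(A1)** For $y\in[c,d]$, the sets $G(y)$ are nonempty and compact, and the map $y\mapsto G(y)$ is lower semicontinuous. The set $\Omega$ is compact and $F$ is continuous on it.

**(A2)** For $y\in[c,d]$, every weakly minimal point of the lower level problem lies in $\Psi(y)$, and $f(\cdot,y)$ is injective on $\Psi(y)$.

If two points of $\Psi(y)$ agree in one objective, then their images are comparable and hence equal. By (A2), the points coincide. We call this fact $(*)$.

After elimination of its auxiliary variable, the Pascoletti–Serafini problem [9] used in [3] is the $\varepsilon$-constraint problem [7]
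$$\min f_2(x,y)\quad\text{subject to}\quad f_1(x,y)\le a,\quad x\in G(y).\tag{5.1}$$
It has a solution whenever it is feasible. Its solutions are weakly minimal for the lower level problem, and so are the minimizers of $f_1(\cdot,y)$ and of $f_2(\cdot,y)$ over $G(y)$. By (A2) and $(*)$, each of these three problems therefore has a unique solution, which lies in $\Psi(y)$. We denote these solutions by $\xi(a,y)$, $x^1(y)$ and $x^2(y)$, respectively, and put
$$a^-(y):=f_1(x^1(y),y),\qquad a^+(y):=f_1(x^2(y),y),$$
$$T:=\{(a,y)\mid y\in[c,d],\ a^-(y)\le a\le a^+(y)\}.$$

Let $(x,y)\in\Omega$ and $a=f_1(x,y)$. Minimality of $x$ implies that $x$ solves (5.1). It also implies $a\le a^+(y)$, since otherwise $x^2(y)$ would dominate $x$. Thus
$$(f_1(x,y),y)\in T\quad\text{and}\quad \xi(f_1(x,y),y)=x\qquad\text{for all }(x,y)\in\Omega.\tag{5.2}$$
The remaining assumptions are these.

**(A3)** For $(a,y)\in T$ with $a>a^-(y)$, the $x$-gradients of the constraints of (5.1) that are active at $\xi(a,y)$ are linearly independent.

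**(A4)** Every weakly $K^2$-minimal point of $F$ over $\Omega$ is $K^2$-minimal.

Assumptions (A1), (A2) and (A4) follow from the hypotheses of [3, Theorem 5.1] and the standing assumptions of that paper. In addition, that theorem imposes the hypotheses of a sensitivity theorem without naming the parameters at which they are to hold. We read them as holding for all $(a,y)\in T$ with $a>a^-(y)$, and (A3) is the only part of them that we use. The value $a=a^-(y)$ has to be left out: linear independence there would allow $f_1(\cdot,y)$ to be decreased below its minimum over $G(y)$.

**Lemma 5.1** *Under (A1)–(A3), the functions $a^\pm$ are continuous, and $\pi(x,y):=(f_1(x,y),y)$ is a homeomorphism from $\Omega$ onto $T$ with inverse $(a,y)\mapsto(\xi(a,y),y)$.*

*Proof* For the first claim we use Berge's argument [1]. Let $i\in\{1,2\}$ and $y_n\to y$, and let $(x,y)\in\Omega$ be a cluster point of $(x^i(y_n),y_n)$. Choose $u_n\in G(y_n)$ with $u_n\to x^i(y)$. Passing to the limit in $f_i(x^i(y_n),y_n)\le f_i(u_n,y_n)$ shows that $x$ minimizes $f_i(\cdot,y)$ over $G(y)$, so $x=x^i(y)$. Since $\Omega$ is compact, $x^i$ is continuous, and hence so are $a^\pm$.

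By (5.2), $\pi$ is a continuous injection of the compact set $\Omega$ into $T$, with the stated inverse on its image. Only surjectivity remains. Fix $y$ and omit it from the notation.

The compact set $f_1(\Psi)$ contains $a^-$ and $a^+$. Suppose that it is not all of $[a^-,a^+]$. Then there are $x',x''\in\Psi$ with $f_1(x')<f_1(x'')$ such that no value of $f_1$ on $\Psi$ lies strictly between these two. Minimality of $x''$ gives $f_2(x'')<f_2(x')$.

By (5.2), we may apply (A3) at $x''$ with $a=f_1(x'')$. This yields a vector $v$ with $\nabla f_1(x'')^\top v=-1$ and $\nabla g_j(x'')^\top v=1$ for all active $j$. For small $s>0$, the point $u:=x''+sv$ is therefore feasible and satisfies
$$f_1(u)<f_1(x''),\qquad f_2(u)<f_2(x').$$
The point $x:=\xi(f_1(u))$ lies in $\Psi$ and has $f(x)\le f(u)$ componentwise, so it satisfies the same two inequalities. The first of them forces $f_1(x)\le f_1(x')$. Thus $x$ dominates $x'$, a contradiction. □

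Parametrizations of bicriteria solution sets as curves are familiar in the convex case, see for instance [2, 13]. Here (A3) takes the place of convexity.

We next restate [3, Algorithm 1] in our notation. Let $\xi'$ denote the right derivative of $\xi$ with respect to $a$, and put $\alpha/0:=\infty$. In [3], this derivative is computed from sensitivity theorems for a locally unique branch of solutions. That branch agrees locally with $\xi$ on $T$, because $\xi$ is continuous by Lemma 5.1.

**Algorithm 1** The input is $\alpha,\beta>0$ and $\delta\ge0$.

*Step 1:* Set $D(\beta):=\{c,c+\beta,c+2\beta,\dots\}\cap[c,d]$.

*Step 2:* For each $y\in D(\beta)$, set $a_1:=a^-(y)$ and $a_2:=a_1+\delta$. For $l\ge2$, as long as $a_l\le a^+(y)$, set
$$a_{l+1}:=a_l+\frac{\alpha}{\|\xi'(a_l,y)\|}.$$

*Step 3:* Return the points $(\xi(a_l,y),y)$ for all generated pairs $(a_l,y)$ that lie in $T$.

Like [3, Theorem 5.1], the next theorem is a statement about the output of the algorithm. It presupposes that the required derivatives exist and that Step 2 terminates. The output is then a finite subset of $\Omega$.

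**Theorem 5.2** *Assume (A1)–(A4). Let $A_n$ be the outputs of terminating runs of Algorithm 1 with inputs $(\alpha_n,\beta_n,\delta_n)\to0$. Put $M_n:=\mathcal M(F(A_n),K^2)$ and $M:=\mathcal M(F(\Omega),K^2)$.*

(a) *Every cluster point of a sequence $z_n\in M_n$ belongs to $M$.*

(b) *If $F$ is injective on $\Omega$, then every point of $M$ is the limit of a sequence $z_n\in M_n$.*

For $\delta_n=0$, these are the upper and the lower semicontinuity asserted in [3, Theorem 5.1].

*Proof* We first show that
$$\text{every }z\in\Omega\text{ is the limit of a sequence }w_n\in A_n.\tag{5.3}$$
Let $L:=\max_\Omega\|\nabla_xf_1\|$. By Lemma 5.1, $f_1(\xi(a,y),y)=a$ on $T$. Differentiating from the right at a parameter $a_l<a^+(y)$, $l\ge2$, gives
$$1=\nabla_xf_1(\xi(a_l,y),y)^\top\xi'(a_l,y)\le L\,\|\xi'(a_l,y)\|,$$
so $a_{l+1}-a_l\le L\alpha_n$. For $y\in D(\beta_n)$, every point of $[a^-(y),a^+(y)]$ is therefore within $\max\{\delta_n,L\alpha_n\}$ of a generated parameter in that interval.

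Now let $\pi(z)=(a,y)$ and choose $y_n\in D(\beta_n)$ with $y_n\to y$. Since $a^\pm$ are continuous, the distance from $a$ to $[a^-(y_n),a^+(y_n)]$ tends to zero. Hence $(a,y)$ is a limit of pairs in $T$, the $n$-th of which is generated in the $n$-th run. Applying $\pi^{-1}$ proves (5.3).

The rest is the classical stability argument for efficient sets [8, 11, 12], which we give in full.

(a) Let $z_n\to\bar z$ along a subsequence, so that $\bar z\in\Omega$. If $\bar z\notin M$, then by (A4) there is $z\in\Omega$ with $F(\bar z)-F(z)\in\operatorname{int}K^2$. Take $w_n\to z$ as in (5.3). For large $n$ in the subsequence,
$$F(z_n)-F(w_n)\in\operatorname{int}K^2\subset K^2\setminus\{0\},$$
which contradicts $z_n\in M_n$.

(b) Let $\bar z\in M$ and take $w_n\to\bar z$ as in (5.3). Since $A_n$ is finite, there is $z_n\in M_n$ with $F(z_n)\le_{K^2}F(w_n)$. As $K^2$ is closed, every cluster point $z\in\Omega$ of $(z_n)$ satisfies $F(z)\le_{K^2}F(\bar z)$. Minimality of $\bar z$ gives $F(z)=F(\bar z)$, and injectivity gives $z=\bar z$. By compactness of $\Omega$, it follows that $z_n\to\bar z$. □

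## 6 An example

It would not suffice to require (A3) only at the parameters that the algorithm visits. Let $n_1=1$, $c=d=0$, $K^2=\mathbb R^2_+$ and
$$f(x,y)=(x,-x),\qquad F(x,y)=(-x,-x).$$
Take the constraints $x\ge0$, $3-x\ge0$ and $(x-1)(x-2)\ge0$. Then $G(0)=\Psi(0)=[0,1]\cup[2,3]$, assumptions (A1), (A2) and (A4) hold, and $M=\{(3,0)\}$.

For $0\le a<2$ we have $\xi(a,0)=\min\{a,1\}$. Let $\delta=0$ and $0<\alpha<1$ with $1/\alpha\notin\mathbb N$. The algorithm advances in steps of length $\alpha$ until it reaches a parameter in $(1,2)$. There $\xi'=0$, and it stops. Linear independence holds at every visited parameter $a>0$. Nevertheless, the only minimal point of the output is $(1,0)$, however small $\alpha$ is.

## 7 Conclusion and outlook

The characterization of the induced set follows from the single identity (4.1), without any assumption on the data. For two lower level objectives and one upper level variable, and under (A1)–(A4), the convergence of terminating runs follows from the homeomorphism of Lemma 5.1 and a bound on the step length. The proof of that lemma relies on having only two lower level objectives, and we have not treated the case of three or more.
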